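# A PROOF OF THE BARIOLI–BERMAN BOUND ON THE CP-RANK BY COMPLETING A SQUARE

Claude

*Autonomous unpublished manuscript*

A theorem of Barioli and Berman states that a completely positive matrix $A$ of rank $k\ge 2$ has a factorization $A=BB^T$ in which $B$ is non-negative and has at most $k(k+1)/2-1$ columns. Li, Kummert and Frommer used linear programming to compute such a factorization from any given non-negative one. This note gives a short proof of both the bound and its constructive form. As long as there are at least $k(k+1)/2$ columns, one of them can be removed by adding a linear relation to the factorization and completing a square. The proof uses only a dimension count and the roots of polynomials of degree at most two. It requires no theorem from convex geometry, linear programming or topology.

**Keywords:** completely positive matrices, cp-rank, non-negative factorization, linear dependence, completing the square

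## 1. Introduction

A real $n\times n$ matrix $A$ is *completely positive* if $A=BB^T$ for some $n\times m$ matrix $B\ge 0$, where inequalities between matrices or vectors are meant entry by entry. In terms of the columns $b_1,\dots,b_m$ of $B$, this reads $A=\sum_{i=1}^m b_ib_i^T$. The smallest possible $m$ is the *cp-rank* of $A$. Throughout, $k$ denotes the rank of $A$, and

$$N=\frac{k(k+1)}{2}$$

is the dimension of the space of real symmetric $k\times k$ matrices.

The estimate $\text{cp-rank}(A)\le N$ goes back to Hannah and Laffey (1983) and is an instance of Carathéodory's theorem for cones. Barioli and Berman (2003) proved that

$$\text{cp-rank}(A)\le N-1,\qquad k\ge 2, \tag{1}$$

and that no better bound in terms of $k$ exists; see also (Berman and Shaked-Monderer, 2003). In terms of the order $n\ge5$, the largest cp-rank is at most $n(n+1)/2-4$ (Shaked-Monderer *et al.*, 2015) and at least $n(n-3)/2-1$ (Lavi, 2026). Only the upper bound (1) concerns us here.

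Li *et al.* (2004) gave a constructive proof of (1) that avoids dual cones. It has three stages. A basic feasible solution of a linear program leaves at most $N$ columns. A simplex pivot then brings a suitably chosen column of $A$ into the factor, and a rank one update absorbs this column into the others.

One can also deduce (1) from a theorem of Fenchel and Bunt (see Hanner and Rådström, 1951): in an affine space of dimension $d\ge1$, every point in the convex hull of a connected set is a convex combination of at most $d$ points of that set. Here $d=N-1$, the point is $A/\operatorname{tr}A$, and the set consists of the matrices $xx^T$, where $x$ is a non-negative unit vector in the column space of $A$. This deduction is brief because the step from $N$ to $N-1$ is the content of the quoted theorem. For path-connected sets, that step can be proved by first applying Carathéodory's theorem and then moving one generator towards another until the given point meets the boundary of the moving simplex or cone (di Dio and Schmüdgen, 2018).

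Both of these routes first reach $N$ columns and then need a second argument to save one more. The proof below repeats a single step, of about the length of the usual proof of Carathéodory's theorem, and this step already leads to $N-1$. The point is to admit the mixed term $b_1b_2^T+b_2b_1^T$ into the linear relation. This supplies one more unknown, but it costs no additional column, since it disappears when the square is completed.

Several ingredients have earlier sources. Following a linear relation until a coefficient vanishes is the standard proof of Carathéodory's theorem, and its matrix analogue is the rank reduction of semidefinite programming (Pataki, 1998). The idea of adjoining one extra matrix to the $b_ib_i^T$ occurs in (Li *et al.*, 2004), with a different choice of that matrix. Moving one generator towards another is the idea of the path argument just described, and modifications of two columns of a non-negative factor were used by Loewy and Tam (2003). What this note contributes is the identity (5), which performs the whole reduction explicitly.

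## 2. Reduction Step

Let $A$ have rank $k\ge2$, and suppose that

$$A=BB^T=\sum_{i=1}^m b_ib_i^T,\qquad B\ge0,\quad m\ge N. \tag{2}$$

We construct a non-negative factor with fewer than $m$ columns. Note that $m\ge 2$. Since $A\neq0$, the columns may be numbered so that $b_1\ne0$.

Because $\operatorname{rank}B=\operatorname{rank}BB^T=k$, there is an $n\times k$ matrix $U$ whose column space contains every $b_i$. Each of the $m+1$ matrices

$$A,\quad b_1b_2^T+b_2b_1^T,\quad b_2b_2^T,\quad\dots,\quad b_mb_m^T \tag{3}$$

is therefore of the form $USU^T$ with $S$ symmetric of order $k$. As $m+1>N$, they satisfy a non-trivial linear relation

$$\alpha A=\beta\,\big(b_1b_2^T+b_2b_1^T\big)-\sum_{i=2}^m\gamma_i\,b_ib_i^T. \tag{4}$$

The numbers $\beta,\gamma_2,\dots,\gamma_m$ are not all zero, because $A\ne0$. Multiplying (4) by $-1$ if necessary, we make the first non-zero one positive. In particular, $\beta\ge0$.

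Adding $t$ times (4) to (2) and completing the square gives, for every real $t$,

$$(1+\alpha t)\,A=(b_1+\beta t\,b_2)(b_1+\beta t\,b_2)^T+\sum_{i=2}^m p_i(t)\,b_ib_i^T, \tag{5}$$

where

$$p_2(t)=1-\gamma_2t-\beta^2t^2,\qquad p_i(t)=1-\gamma_it\quad(3\le i\le m). \tag{6}$$

All these polynomials equal $1$ at $t=0$. Since $\beta$ or some $\gamma_i$ is positive, one of them has a negative leading coefficient, and hence a positive root. Let $\tau$ be the smallest positive number that is a root of some $p_i$. Then $p_i(\tau)\ge0$ for all $i$, with equality for at least one $i$.

We have $b_1+\beta\tau b_2\ge b_1\ge0$ and $b_1\neq0$, so the right-hand side of (5) has positive trace at $t=\tau$. Since $\operatorname{tr}A>0$, it follows that $1+\alpha\tau>0$. Hence

$$G=\frac{1}{\sqrt{1+\alpha\tau}}\Big[\,b_1+\beta\tau b_2,\ \ \sqrt{p_2(\tau)}\,b_2,\ \ \dots,\ \ \sqrt{p_m(\tau)}\,b_m\Big] \tag{7}$$

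is real and non-negative, and $A=GG^T$ by (5). At least one of the $m$ columns of $G$ is zero. Deleting the zero columns completes the step.

## 3. Upper Bound on the CP-Rank

The bound and its constructive form now follow by repeating this step.

**Theorem 1.** *Every completely positive matrix $A$ of rank $k\ge2$ satisfies*

$$\text{cp-rank}(A)\le\frac{k(k+1)}{2}-1.$$

*Moreover, from any non-negative factor of $A$ with $m$ columns, a non-negative factor with at most $k(k+1)/2-1$ columns is obtained in at most $\max\{0,\,m-N+1\}$ reduction steps. Each step consists of finitely many arithmetic operations, comparisons and square roots.*

*Proof.* While the current factor has at least $N$ columns, the step of Section 2 applies and removes at least one of them. It does not change $A$, and so it does not change $k$ or $N$. After at most $\max\{0,m-N+1\}$ steps, at most $N-1$ columns remain. In each step, the relation (4) is found by Gaussian elimination, the number $\tau$ by solving equations of degree at most two, and the new factor by (7). ∎

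The hypothesis $k\ge2$ serves only to ensure that $A\neq0$ and that a second column $b_2$ exists. The columns $b_1$ and $b_2$ need not be linearly independent, no condition on their zero entries is needed, and any non-trivial relation (4) will do. The procedure is displayed in Fig. 1.

> **input** $B\ge0$ such that $A=BB^T$ has rank $k\ge2$
>
> 1. Delete the zero columns of $B$.
> 2. If $B$ has fewer than $k(k+1)/2$ columns, return $B$.
> 3. Find a non-trivial solution of (4) in which the first non-zero number among $\beta,\gamma_2,\dots,\gamma_m$ is positive.
> 4. Let $\tau$ be the smallest positive root of any of the polynomials (6).
> 5. Replace $B$ by the matrix $G$ in (7) and go to 1.

Fig. 1. The reduction algorithm.

## 4. Illustrative Example

For comparison we take the data used by Li *et al.* (2004):

$$A=\begin{bmatrix}4&3&4\\3&7&7\\4&7&12\end{bmatrix},\qquad
B=\begin{bmatrix}1&0&0&1&0&1&1\\0&1&0&1&1&0&2\\0&0&1&0&1&1&3\end{bmatrix}.$$

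Here $k=3$, $N=6$ and $m=7$. One solution of (4) is

$$\alpha=-1,\qquad\beta=1,\qquad(\gamma_2,\dots,\gamma_7)=(0,1,2,1,1,1).$$

Thus $p_2(t)=1-t^2$ and $p_4(t)=1-2t$, while the other polynomials equal $1-t$. We get $\tau=1/2$, and the fourth column drops out. The new factor is

$$B=\begin{bmatrix}\sqrt2&0&0&0&1&1\\ \sqrt{1/2}&\sqrt{3/2}&0&1&0&2\\0&0&1&1&1&3\end{bmatrix}.$$

Its six matrices $b_ib_i^T$ are linearly independent, so no column can be removed by merely rescaling the others. The relation (4) is still available, now with

$$\alpha=1,\qquad\beta=\sqrt3,\qquad(\gamma_2,\dots,\gamma_6)=(2,-1,-7,-4,0).$$

This time only the quadratic polynomial

$$p_2(t)=1-2t-3t^2=(1-3t)(1+t)$$

has a positive root. Hence $\tau=1/3$, the second column drops out, and (7) yields

$$\widetilde B=\begin{bmatrix}1&0&0&1&1\\1&0&1&0&2\\0&1&1&1&3\end{bmatrix}
\operatorname{diag}\Big(\sqrt{3/2},\ 1,\ \sqrt{5/2},\ \sqrt{7/4},\ \sqrt{3/4}\Big).$$

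This non-negative matrix satisfies $A=\widetilde B\widetilde B^T$ and has $N-1=5$ columns, so the algorithm stops. Like the method of Li *et al.*, it guarantees the bound (1) but need not reach the cp-rank of the particular matrix.
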